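# Safe exploration without a known kernel or Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for safe exploration depend on a smoothness bound supplied by the user, such as a Lipschitz constant or a Gaussian process (GP) kernel with its hyperparameters. We prove that on Gaussian terrains no such input is needed. We give a single algorithm that, for every Gaussian prior with stationary increments, explores a grid-world constrained Markov decision process (CMDP) without any violation with probability $1-\delta$. On a sufficiently fine grid, it maps every state that an omniscient agent could reach with safety margin $\varepsilon$, and it returns a near-optimal policy. For Matérn terrains of any unknown smoothness $\nu$ in dimension $d$, it uses $\tilde O(\varepsilon^{-2-d/\nu})$ measurements. Up to logarithmic factors, this is optimal for the mapping task even when the kernel is known. The main tool is a Student-type inequality that holds for every stationary Gaussian sequence, with no mixing condition.

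## I. INTRODUCTION

Consider a rover that has landed on ground nobody has surveyed. Before entering a new location, it must infer from earlier measurements that the location is safe. For this it needs to know how quickly the terrain can change, and that is itself a property of the unsurveyed terrain. Can an agent explore safely and efficiently if nobody tells it how smooth its environment is?

Existing guarantees take the answer to the smoothness question as an input. SafeOpt [2], SafeMDP [3] and SNO-MDP [4] require a kernel and a norm bound in its reproducing kernel Hilbert space (RKHS). So do recent methods for unknown dynamics [5], [6]. Murali, Deka and Baumann [1] replace the GP with a constant-time local estimator, which requires a Lipschitz constant and a bandwidth. They leave local constants, adaptive bandwidths and weaker smoothness assumptions to future work. The issue is serious: an optimistic bound leads to violations [7], and a pessimistic one stalls exploration.

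Estimating the bound from data appears circular. Measurements can show that a function is rough, but an arbitrary function may be flat on the explored set and drop immediately outside it. We show that Gaussian fields with stationary increments almost never do this, uniformly over all covariance functions.

*1) Contributions:*

- We prove a self-normalized inequality for arbitrary stationary Gaussian sequences. It yields confidence intervals that are valid for all kernels and adapt to local smoothness (Lemmas 1–3).
- We propose the kernel-free algorithm KFSafe-MDP. It takes no kernel, length scale, signal variance, norm bound, Lipschitz constant or bandwidth, and it is safe under every Gaussian prior with stationary increments (Theorem 1).
- We prove that it maps the whole region reachable with margin $\varepsilon$ and is near-optimal against an omniscient agent that keeps this margin (Theorem 2). Its measurement count is polylogarithmic in $1/\delta$ and in the number of states.
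- For every Matérn kernel, it attains the optimal known-kernel mapping rate up to logarithms (Corollary 2 and Proposition 1). Neither stationarity nor Gaussianity alone suffices for such a result (Proposition 2).

*2) Related work:* The closest results relax part of the required knowledge. Capone et al. [8] allow unknown hyperparameters within a given kernel family with a given hyperprior. Tokmak et al. [9] estimate the RKHS norm for a known kernel, using random functions assumed to be representative of the unknown one. Online conformal methods [10] need no model, but they tolerate a positive rate of violations. Bayesian optimization with unknown hyperparameters [11] achieves vanishing regret without a safety guarantee. To our knowledge, no earlier zero-violation guarantee holds over all stationary kernels.

In statistics, confidence intervals cannot adapt to unknown smoothness in the worst case [12]. Adaptation becomes possible once certain deceptive functions are excluded [13], [14]. We borrow this strategy, and our excluded set is small under all stationary Gaussian priors simultaneously. We also use the classical relation between prediction errors and Toeplitz determinants [15], and the idea of Juditsky and Nemirovski [16] of exploiting an unknown filter with small Euclidean norm. The resulting bounds resemble the Nikolskii and Remez inequalities for polynomials [17].

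## II. PROBLEM SETTING

We consider a $d$-dimensional version of the grid world in [1], with $d$ fixed and $n\ge4$. The state space is $\mathcal S=\{-2n,\dots,2n\}^d$, and the mission area is $\Omega=\{-n,\dots,n\}^d$. The buffer around $\Omega$ avoids edge effects. The agent starts at $s_0=0$. At each step it stays in place or changes one coordinate by $\pm1$. We write $\|\cdot\|$ for the maximum norm and $B(x,b)=\{y\in\mathcal S:\|y-x\|\le b\}$.

The reward $r$ and the safety function $g$ are unknown, and together we call them the *terrain*. For a known threshold $h$ and discount factor $\gamma\in(0,1)$, the agent must keep $g(s_t)\ge h$ at all times. It seeks a policy $\pi$ with large value $V^\pi=\sum_{t\ge0}\gamma^t r(s_t)$.

**Assumption 1.** At each step the agent may measure $r$ and $g$ at its current state. Conditionally on the terrain and the past, each measurement error is centered and $\sigma$-sub-Gaussian, with $\sigma>0$ known.

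**Assumption 2.** The seed $B(0,\rho)$ is safe. Its radius $\rho$ is defined in (2) and is polylogarithmic in $n/\delta$.

If the grid discretizes a continuous domain, any fixed safe neighborhood of the start contains the seed once $n$ is large. The next assumption replaces the known Lipschitz constant of [1].

**Assumption 3.** Each $\varphi\in\{r,g\}$ is the restriction of a random field on $\mathbb Z^d$ whose increments $\varphi(x)-\varphi(y)$ are jointly Gaussian, with a translation-invariant joint law. This law is unknown to the agent.

This is the intrinsic model of geostatistics [18]. It includes every stationary GP, however rough, anisotropic or periodic, as well as fractional Brownian fields. The two fields may be dependent. The level $g(0)$ is unrestricted and may even be chosen after the increments are drawn, for example to make the seed safe.

Probabilities are taken over the terrain, the noise and the agent's randomization. If the seed is not almost surely safe, our guarantees mean that the seed is safe and the conclusion fails with probability at most $\delta\in(0,1)$.

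For $\varepsilon\in(0,1]$, let $\mathcal X_\varepsilon$ be the connected component of $0$ in $\{x\in\Omega:g(x)\ge h+\varepsilon\}$. Let $V^*_\varepsilon$ be the optimal value of an agent that knows the terrain and stays in $\mathcal X_\varepsilon$. This benchmark does not depend on any certification rule. The notation $\tilde O$ hides constants and powers of $\ln(n/\delta)$.

## III. SAFE EXPLORATION ALGORITHM

We first establish the inequality that replaces the smoothness bound, and then build the algorithm on it. All proofs are in Section VI.

### A. A Student-type inequality

**Lemma 1.** *Let $m\ge0$ and $j\ge1$ be integers, let $u\ge1$, and put $M=4u+2m^2\ln j$. Suppose that $j\ge2M$ and that the $m$-th differences of $Z_0,\dots,Z_j$ form a centered stationary Gaussian sequence. With probability at least $1-3e^{-u}$, every polynomial $P$ of degree less than $m$ satisfies*

$$
(Z_j-P(j))^2\le\frac{8M}{j}\sum_{i=0}^{j-1}(Z_i-P(i))^2 . \tag{1}
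$$

*For $m=0$, we take $P=0$.*

For $m=0$, the next term of any centered stationary Gaussian sequence is thus at most $\sqrt{32u}$ times the root mean square of the preceding $j\ge8u$ terms. For independent terms this ratio has Student's distribution, so the order $\sqrt u$ is optimal.

The lemma does not come from estimating the variance. If all $Z_i$ are equal, their mean square underestimates the variance by a factor $\delta^2$ with probability of order $\delta$. The point is that whenever such an underestimate is plausible, the next term is correspondingly predictable.

We now fix the parameters

$$
\begin{gathered}
m=\lceil\log_2 n\rceil,\qquad \ell=\big\lceil 8\ln(18|\mathcal S|^3/\delta)+4m^2\ln(4n)\big\rceil,\\
\kappa=2\ell+1,\qquad \rho=\kappa^2,\qquad \Lambda=2(7\ell)^d,\qquad \zeta=\frac{\varepsilon}{24\Lambda}.
\end{gathered}\tag{2}
$$

Let $\mathcal P$ be the space of polynomials in $d$ variables of total degree less than $m$. We call $\varphi:\mathcal S\to\mathbb R$ *tame* if every residual $\psi=\varphi-P$ with $P\in\mathcal P$ satisfies

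$$
\psi(x)^2\le\frac{4\ell}{j}\sum_{i=1}^{j}\psi(x+iv)^2 \tag{3}
$$

whenever $v\in\mathbb Z^d\setminus\{0\}$ is parallel to an axis, $j\ge\ell$, and $x,x+jv\in\mathcal S$.

**Lemma 2.** *Under Assumption 3, both $r$ and $g$ are tame with probability at least $1-\delta/3$.*

### B. Confidence intervals

For $x\in\Omega$, an orientation $o\in\{\pm1\}^d$, and an integer $a\ge1$ with $(\kappa+2)a\le n$, define a box and its enlargement:

$$
\begin{aligned}
Q(x,o,a)&=\{y\in\mathbb Z^d:\ a\le o_i(y_i-x_i)\le\kappa a\ \text{ for all } i\},\\
Q^+(x,o,a)&=\{y\in\mathbb Z^d:\ -a\le o_i(y_i-x_i)\le(\kappa+2)a\ \text{ for all } i\}.
\end{aligned}
$$

Both lie in $\mathcal S$. We measure inside $Q$ and draw conclusions on $Q^+$. Put $\theta=(12\ell)^{-d}/4$ and

$$
q=\Big\lceil\frac8\theta\Big((m^d+1)\log_2\frac{13}\theta+\log_2\frac{12|\mathcal S|^2}\delta\Big)\Big\rceil,\qquad
J=\Big\lceil\frac{2\sigma^2}{\zeta^2}\ln\frac{12q|\mathcal S|^2}\delta\Big\rceil .
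$$

To *test* $Q$, the agent draws $q$ independent uniform sites $y_1,\dots,y_q\in Q$ and averages $J$ fresh measurements at each. For $\varphi\in\{r,g\}$, with averages $\bar\varphi_i$, it computes

$$
\eta_\varphi=\min_{P\in\mathcal P}\max_{i\le q}|\bar\varphi_i-P(y_i)| \tag{4}
$$

and a minimizer $P_\varphi$.

**Lemma 3.** *Let Assumptions 1 and 3 hold, and let each triple $(x,o,a)$ be tested at most once. With probability at least $1-\delta$, in every test and for both $\varphi\in\{r,g\}$, we have $\max_i|\bar\varphi_i-\varphi(y_i)|\le\zeta$ and*

$$
|\varphi(y)-P_\varphi(y)|\le\Lambda(\eta_\varphi+\zeta)\qquad\text{for all }y\in Q^+ . \tag{5}
$$

The width in (5) is computed entirely from data. A test *succeeds* if $\eta_r,\eta_g\le2\zeta$. The right side of (5) is then at most $\varepsilon/8$.

### C. Updating the estimator in constant time

Each measurement updates two running sums, so we retain the constant update time of [1]. At the end of a test, (4) is a linear program of polylogarithmic size. Planning paths and refreshing the sets below costs $\tilde O(|\mathcal S|)$ per test. None of these costs grows with the number of past measurements.

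### D. Mapped and certified sets

A state $y$ is *mapped* once it lies in the enlargement of a successfully tested box. At that moment we store $\hat r(y)=P_r(y)$ and $\hat g(y)=P_g(y)$, and we never change them. A state is *certified* if it belongs to the seed, or if it is mapped and $\hat g(y)\ge h+\varepsilon/8$.

The safe set $\mathcal X$ is the connected component of $0$ among the certified states. Since moves are reversible, this enforces the reachability and returnability conditions of [3].

A state $x\in\Omega$ is an *expander* if:

- $x$ is mapped and $\hat g(x)\ge h+7\varepsilon/8$;
- $B(x,\rho)\subseteq\mathcal X$;
- $B(x,\rho+1)$ contains an unmapped state.

### E. The algorithm: KFSafe-MDP

The agent does not know the right bandwidth, so it grows boxes geometrically from each expander it selects. Each successful test can certify the next, slightly larger box. The *scales* are the terms of

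$$
a_0=\kappa,\qquad a_{k+1}=\lfloor(1+2/\kappa)a_k\rfloor
$$

that satisfy $(\kappa+2)a_k\le n$. Since $a_{k+1}\ge(1+1/\kappa)a_k$, there are at most $1+2\kappa\ln n$ scales.

**Algorithm 1** (KFSafe-MDP). *Input:* the grid, $h$, $\gamma$, $\sigma$, $\varepsilon$, $\delta$.

1. Set $\mathcal X=B(0,\rho)$ and choose the center $x=0$.
2. For each orientation $o$, go through the scales $a$ in increasing order. Whenever $Q(x,o,a)\subseteq\mathcal X$, test this box, traveling along shortest paths in $\mathcal X$. Update the map and $\mathcal X$ after each test.
3. If some expander has not yet been a center, choose it as $x$ and return to Step 2.
4. Return to $0$ within $\mathcal X$. Let $\mathcal Y$ be the set of mapped states in $\mathcal X$. Follow a policy $\pi$ that is optimal for $\hat r$ among those confined to $\mathcal Y$. If $0\notin\mathcal Y$, stay at $0$.

### F. Safety and optimality

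**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies $g(s_t)\ge h$ for all $t\ge0$.*

Theorem 1 holds however rough the terrain is. Roughness affects only the progress of the agent, which we quantify by a covering number that the algorithm never needs to know.

For $8\kappa^3\le b\le n/2$, call $x\in\Omega$ *$b$-regular* if:

- **(R1)** $g\ge h+\varepsilon/4$ on $B(x,\rho)$;
- **(R2)** on $B(x,b)$, each of $r$ and $g$ is uniformly within $\zeta$ of a member of $\mathcal P$;
- **(R3)** for some $o$, we have $g\ge h+\varepsilon/4$ on $Q(x,o,a)$ for every scale $a\le b/\kappa$.

Let $\Omega_\varepsilon=\{x\in\Omega:g(x)\ge h+3\varepsilon/4\}$. Consider covers of $\Omega_\varepsilon$ by cubes $B(z,b)$, $z\in\mathbb R^d$, in which every state of $\Omega_\varepsilon\cap B(z,b)$ is $b$-regular. The radius may differ between cubes. Let $\mathcal N_\varepsilon$ be the smallest size of such a cover, or $\infty$ if there is none.

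**Lemma 4.** *On the event of Lemma 3, if a center $x$ is $b$-regular, then Step 2 maps all of $B(x,b/(2\kappa))$.*

The algorithm therefore finds the local bandwidth up to logarithmic factors. This gives our main result.

**Theorem 2.** *Under Assumptions 1–3, the following holds with probability at least $1-\delta$, jointly with the conclusion of Theorem 1. If $g(0)\ge h+\varepsilon$ and $\mathcal N_\varepsilon<\infty$, then:*

1. *Exploration ends after $\tilde O\big(\mathcal N_\varepsilon(1+\sigma^2/\varepsilon^2)\big)$ measurements and $\tilde O(\mathcal N_\varepsilon D)$ additional transitions. Here $D$ is the largest shortest-path distance in $\mathcal X$ during the run.*
2. *At that time, $\mathcal X_\varepsilon\subseteq\mathcal Y$, and $\hat r$ and $\hat g$ have error at most $\varepsilon/8$ on $\mathcal Y$.*
3. *For every $s\in\mathcal X_\varepsilon$,*

$$
V^\pi(s)\ge V^*_\varepsilon(s)-\frac{\varepsilon}{4(1-\gamma)} .
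$$

**Remark 1.** Assumption 3 is used only in Lemma 2, so both theorems also hold for every fixed tame terrain. They extend to arbitrary mixtures of the permitted priors, including hierarchical GPs and Student-$t$ processes. If the law of the terrain has density at most $1/p$ with respect to such a mixture, it suffices to replace $\delta$ by $p\delta$, at a cost polylogarithmic in $1/p$. This covers conditioning on a seed that is safe with probability at least $p$.

## IV. EVALUATION

We evaluate the guarantees analytically. In Sections IV-A and IV-B, the grid discretizes a continuous terrain: $r(x)=R(x/n)$ and $g(x)=G(x/n)$, with $R$ and $G$ defined on $[-2,2]^d$.

### A. Terrains with unknown Hölder smoothness

Let $T_{z,\beta}F$ be the Taylor polynomial of $F$ at $z$ of degree $\lceil\beta\rceil-1$. For $\alpha>0$ and $L\ge1$, call $F$ *$(\alpha,L)$-smooth* if

$$
|F(y)-T_{z,\beta}F(y)|\le L\|y-z\|^\beta
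$$

for all $y,z\in\mathcal S/n$ and all $\beta\in\{\alpha,\min(\alpha,1),\min(\alpha,2)\}$.

**Corollary 1.** *Let $R$ and $G$ be $(\alpha,L)$-smooth. If $\alpha\le2$, put $H=(\zeta/L)^{1/\alpha}$. If $\alpha>2$, suppose that for some $c\in(0,1]$ we have $\|\nabla G\|_1\ge c$ wherever $|G-h|\le c$, and put $H=\min\{(\zeta/L)^{1/\alpha},\,c/(2\kappa L)\}$. If the grid is fine enough that*

$$
m\ge\alpha,\qquad nH\ge8\kappa^3,\qquad L(\rho/n)^{\min(\alpha,1)}\le\varepsilon/2, \tag{6}
$$

*then $\mathcal N_\varepsilon\le(2/H)^d$.*

In the Lipschitz setting of [1], the agent thus needs $\tilde O\big((L/\varepsilon)^d(1+\sigma^2/\varepsilon^2)\big)$ measurements without knowing $L$. Condition (6) then asks that $\varepsilon$ exceed the one-step variation $L/n$ by a polylogarithmic factor.

### B. Matérn and squared-exponential terrains

**Corollary 2.** *Let $R$ and $G$ be Matérn fields of smoothness $\nu\in(0,\infty]$, with arbitrary constant means, positive variances and length scales. The case $\nu=\infty$ denotes the squared-exponential kernel. Fix $\delta$ and $0<\chi<\min(\nu,1)$. Almost surely, for all sufficiently large $n$ and all $\varepsilon\in[n^{-\chi},1]$, we have $\mathcal N_\varepsilon=\tilde O(\varepsilon^{-d/\nu})$. The measurement bound of Theorem 2 becomes*

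$$
\tilde O\big(\varepsilon^{-d/\nu}(1+\sigma^2/\varepsilon^2)\big).
$$

*The hidden constant may depend on the sample paths. The logarithmic exponent depends only on $d$ and $\nu$.*

As in [1], exploration ends with a uniformly accurate map. For this task, knowing the kernel cannot improve the exponent.

**Proposition 1.** *Let $R$ be a Matérn field with known law and $\nu<\infty$. Let $g$ be known, and let the noise be independent $N(0,\sigma^2)$. There is $c_0>0$ such that the following holds for $\varepsilon\le c_0$ and $n\ge\varepsilon^{-1/\nu}$. Any algorithm that takes at most $c_0\sigma^2\varepsilon^{-2-d/\nu}$ measurements, safely or not, achieves $\max_\Omega|\hat r-r|\le\varepsilon$ with probability less than $1/2$.*

### C. The role of the assumptions

**Proposition 2.** *Let $4\rho+2\le n$, and fix a reward function and independent Gaussian noise. Suppose that on the flat terrain $g\equiv h+1$, an algorithm reaches a state with first coordinate $4\rho+2$ with probability $p$. Then there are a stationary random field and a Gaussian random field such that, with either as $g$, the seed is safe and the algorithm violates the constraint with probability at least $p/3$.*

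An algorithm that is safe under only one half of Assumption 3 therefore cannot cross even flat ground. In particular, a guarantee for every fixed function is impossible.

## V. CONCLUSION

On Gaussian terrains with stationary increments, safe exploration requires no quantitative knowledge of smoothness. One algorithm is safe for all such priors. On Matérn terrains, it maps the reachable region at the optimal known-kernel rate up to logarithmic factors.

The result is theoretical, and we report no experiments. Lemma 1 has moderate constants, but the logarithmic factors in Algorithm 1 are large, so its exploration guarantee is informative only on very fine grids. Reducing these factors and treating unknown dynamics remain open.

## VI. PROOFS

### A. Proof of Lemma 1

The hypotheses imply $j\ge8$ and $j\ge2m$. Write $Z=(Z_0,\dots,Z_{j-1})^\top$. Let $\Delta$ be the $(j-m)\times j$ matrix of $m$-th differences. Its kernel consists of the polynomial sequences of degree less than $m$. Let the columns of $U$ be an orthonormal basis of its row space. Then $U^\top Z$ is a linear function of $\Delta Z$, so it is centered Gaussian. Denote its covariance by $\Gamma$.

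*Step 1: a determinant bound.* We claim that

$$
\det(\Delta\Delta^\top)\le j^{2m^2}. \tag{7}
$$

This is immediate for $m=0$. Otherwise let $T=(I-E)^m$, where $E$ is the $j\times j$ lower shift matrix. Then $\det T=1$, and $\Delta$ consists of the last $j-m$ rows of $T$. By Jacobi's complementary minor identity for $TT^\top$, the left side of (7) is the Gram determinant of the first $m$ columns of $T^{-1}$. The nonzero entries of $T^{-1}$ are $\binom{i-k+m-1}{m-1}\le j^{m-1}$, for $0\le k\le i<j$. Each column thus has squared norm at most $j^{2m-1}$, and Hadamard's inequality gives (7).

*Step 2: a predictor with small coefficients.* If $\Gamma\ne0$, use continuity to choose $\tau>0$ with

$$
\det(I+\Gamma/\tau^2)=e^{4u}.
$$

If $\Gamma=0$, take $\tau=1$. Let $Y_i=Z_i/\tau+\xi_i$, where the $\xi_i$ are auxiliary independent standard normal variables. The $m$-th differences $W_m,\dots,W_j$ of $Y$ form a stationary Gaussian sequence. Hence the prediction variances

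$$
v_k=\operatorname{Var}(W_k\mid W_m,\dots,W_{k-1})
$$

are nonincreasing in $k$. Since $\Delta=(\Delta U)U^\top$,

$$
v_j^{\,j-m}\le\prod_{k=m}^{j-1}v_k=\det\operatorname{Cov}(W_m,\dots,W_{j-1})=\det(\Delta\Delta^\top)\det(I+\Gamma/\tau^2)\le e^M .
$$

We have $j-m\ge j/2\ge M$, and $e^t-1\le2t$ on $[0,1]$. Therefore $v_j-1\le4M/j$.

The prediction error of $W_j$ has the form $Y_j-\sum_{i<j}w_iY_i$ for a deterministic vector $w$. This filter is a linear combination of $m$-th differences. It therefore annihilates polynomials of degree less than $m$, and $A=Z_j-w^\top Z$ is centered Gaussian. Let $s^2$ be the variance of $A$. Separating the contributions of $Z$ and $\xi$ gives

$$
s^2/\tau^2+\|w\|_2^2=v_j-1\le4M/j . \tag{8}
$$

*Step 3: the observed residual dominates the prediction error.* Suppose $\Gamma\ne0$. By Markov's inequality,

$$
\mathbb P\big(\|U^\top Z\|_2^2\le2u\tau^2\big)\le e^u\,\mathbb E\,e^{-\|U^\top Z\|_2^2/(2\tau^2)}=e^u\det(I+\Gamma/\tau^2)^{-1/2}=e^{-u}.
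$$

Also $\mathbb P(A^2>2us^2)\le2e^{-u}$. So with probability at least $1-3e^{-u}$,

$$
|A|\le(s/\tau)\,\|U^\top Z\|_2 . \tag{9}
$$

If $\Gamma=0$, stationarity forces all $m$-th differences of $Z_0,\dots,Z_j$ to vanish. Then $A=0$, and (9) holds almost surely.

*Step 4: conclusion.* Assume (9). For any $P$ of degree less than $m$, put $\psi=(Z_i-P(i))_{i<j}$. Then $U^\top\psi=U^\top Z$ and $Z_j-P(j)=A+w^\top\psi$. Consequently

$$
|Z_j-P(j)|\le(s/\tau+\|w\|_2)\,\|\psi\|_2 .
$$

Squaring and applying (8) proves (1). ∎

### B. Proof of Lemma 2

Fix $\varphi$ and $(x,v,j)$ as in (3), and set $Z_i=\varphi(x+(j-i)v)$. The first differences of this sequence are stationary and Gaussian. Since $m\ge2$, its $m$-th differences are also centered.

Take $u=\ln(18|\mathcal S|^3/\delta)$. Since $j\le4n$, we have $2M\le\ell\le j$. Members of $\mathcal P$ restrict to polynomials of degree less than $m$ on the line. Lemma 1 therefore gives (3) for all $P\in\mathcal P$, except with probability $3e^{-u}$.

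The triple $(x,v,j)$ is determined by the states $x$, $x+v$ and $x+jv$. The total failure probability is thus at most $2|\mathcal S|^3\cdot3e^{-u}=\delta/3$. ∎

### C. Proof of Lemma 3

Condition on a tame terrain. Fix a box $Q=Q(x,o,a)$, a function $\varphi\in\{r,g\}$, and a residual $\psi=\varphi-P$ with $P\in\mathcal P$. Let $\mu$ be the mean of $\psi^2$ over $Q$.

*Step 1: inside the box.* Every axis-parallel line of $Q$ has $2\ell a+1$ states. Each of them has at least $\ell a$ states of that line on one side. By (3) with a unit step, $\psi^2$ at that state is at most $4/a$ times its sum over the line, hence at most $12\ell$ times its mean over the line. Applying this to each coordinate in turn gives

$$
\max_Q\psi^2\le(12\ell)^d\mu . \tag{10}
$$

*Step 2: outside the box.* We enlarge $Q$ to $Q^+$ one coordinate at a time. A state $y$ added when enlarging coordinate $i$ has $t=o_i(y_i-x_i)$ in $[-a,a)$ or in $(\kappa a,(\kappa+2)a]$.

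In the first case, the values $t+2a,t+4a,\dots,t+2\ell a$ lie in $[a,\kappa a]$. In the second case, the values $t-2a,\dots,t-2\ell a$ do. By (3) with $j=\ell$, each enlargement multiplies the maximum of $\psi^2$ by at most $4\ell$. With (10), this gives

$$
\max_{Q^+}\psi^2\le(48\ell^2)^d\mu . \tag{11}
$$

*Step 3: random sites.* Suppose $\mu>0$. By (10), we have $\psi^2>\mu/4$ on a fraction at least $\frac34(12\ell)^{-d}$ of $Q$. So one of the two sets $\{\pm\psi>\sqrt\mu/2\}$ has uniform measure greater than $\theta$.

As $P$ varies, these are positivity sets of functions in the vector space spanned by $\varphi$ and $\mathcal P$. This class has VC dimension at most the dimension of the space [19], hence at most $m^d+1$.

We use the net theorem of [20]. For a class of VC dimension at most $V$, an independent sample of size at least

$$
\max\Big\{\frac4\theta\log_2\frac2{\delta'},\ \frac{8V}\theta\log_2\frac{13}\theta\Big\}
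$$

meets every member of measure greater than $\theta$, with probability at least $1-\delta'$. Our $q$ suffices for $\delta'=\delta/(6|\mathcal S|^2)$. On this event, $\mu\le4\max_i\psi(y_i)^2$ for every $P$. By (11),

$$
\max_{Q^+}|\varphi-P|\le\Lambda\max_{i\le q}|\varphi(y_i)-P(y_i)|\qquad\text{for all }P\in\mathcal P . \tag{12}
$$

A triple $(x,o,a)$ is determined by the states $x$ and $x+ao$, so there are at most $|\mathcal S|^2$ tests. Each uses fresh sites. Hence (12) holds in all tests and for both functions, except with probability $\delta/3$.

*Step 4: noise.* There are at most $2q|\mathcal S|^2$ averages. Conditionally on the history at its start, each has error above $\zeta$ with probability at most $2\exp(-J\zeta^2/(2\sigma^2))$. These probabilities sum to at most $\delta/3$.

Outside the failure events, $|\varphi(y_i)-P_\varphi(y_i)|\le\eta_\varphi+\zeta$ for every $i$, and (12) gives (5). Adding the probability $\delta/3$ from Lemma 2 completes the proof. ∎

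### D. Proof of Theorem 1

On the event of Lemma 3, every mapped state satisfies $|\hat g-g|\le3\Lambda\zeta=\varepsilon/8$. Every certified state outside the seed therefore has $g\ge h$, and the seed is safe by Assumption 2. The agent occupies only certified states. ∎

### E. Proof of Lemma 4

Take $o$ from (R3) and write $Q_k=Q(x,o,a_k)$. Every term $a_k\le b/\kappa$ is a scale, because $(\kappa+2)a_k\le2b\le n$. We show by induction that each corresponding box is tested successfully.

Every center satisfies $B(x,\rho)\subseteq\mathcal X$, and $Q_0\subseteq B(x,\rho)$. Suppose that $Q_k\subseteq\mathcal X$ when its turn comes. Since $Q_k\subseteq B(x,b)$, condition (R2) and the bound on the averages give $\eta_r,\eta_g\le2\zeta$. The test succeeds, and $Q_k^+$ is mapped.

Now suppose $a_{k+1}\le b/\kappa$. Since $\kappa a_{k+1}\le(\kappa+2)a_k$, we have $Q_{k+1}\subseteq Q_k^+$. By (R3), $\hat g\ge h+\varepsilon/8$ on $Q_{k+1}$, so this box is certified. It is connected and intersects $Q_k$, so it lies in $\mathcal X$. This completes the induction.

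For the last $k$ with $a_k\le b/\kappa$, we have $(\kappa+2)a_k\ge\kappa a_{k+1}>b$, so $a_k>b/(2\kappa)$. Finally, $Q_k^+\supseteq B(x,a_k)$. ∎

### F. Proof of Theorem 2

We work on the event of Lemma 3, on which all stored estimates have error at most $\varepsilon/8$.

*Length of exploration.* Every center belongs to $\Omega_\varepsilon$. Fix a cube $B(z,b)$ from a smallest cover, and let $x$ and $x'$ be centers in it, with $x'$ chosen later. When $x'$ is chosen, $B(x,b/(2\kappa))$ is mapped by Lemma 4, whereas $B(x',\rho+1)$ contains an unmapped state. Since $b\ge8\kappa^3$,

$$
\|x-x'\|>\frac b{2\kappa}-\rho-1\ge\frac b{4\kappa}.
$$

Divide the cube into $(8\kappa)^d$ subcubes of side $b/(4\kappa)$. Each contains at most one center, so there are at most $(8\kappa)^d\mathcal N_\varepsilon$ centers in total. The number of site visits is at most

$$
(8\kappa)^d\mathcal N_\varepsilon\cdot2^d(1+2\kappa\ln n)\cdot q=\tilde O(\mathcal N_\varepsilon).
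$$

Each visit takes at most $D$ transitions and $J=\tilde O(1+\sigma^2/\varepsilon^2)$ measurements. The final return takes at most $D$ transitions. This proves part 1.

*Completeness.* We claim that at termination every $x\in\mathcal X_\varepsilon$ has two properties: $B(x,\rho)\subseteq\mathcal X$, and $B(x,\rho+1)$ is mapped. For $x=0$, they follow from the initialization and Lemma 4.

Suppose they hold at $x$, and let $x'\in\mathcal X_\varepsilon$ be a neighbor of $x$. The cube $B(x',\rho)\subseteq B(x,\rho+1)$ is mapped. It is certified by (R1) and contains $x$, so it lies in $\mathcal X$. Moreover, $\hat g(x')\ge h+7\varepsilon/8$.

If $B(x',\rho+1)$ contained an unmapped state, then $x'$ would be an expander. By the stopping rule it would already have been a center, which contradicts Lemma 4. The claim follows by induction along paths in $\mathcal X_\varepsilon$, and it gives part 2.

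*Optimality.* For any policy confined to $\mathcal Y$, the values under $r$ and $\hat r$ differ by at most $\varepsilon/(8(1-\gamma))$. The benchmark policy stays in $\mathcal X_\varepsilon\subseteq\mathcal Y$, and $\pi$ is at least as good under $\hat r$. Applying the bound to both policies proves part 3. ∎

### G. Proof of Corollary 1

Set $b=nH$, so that $8\kappa^3\le b\le n/2$. Since $\lceil1/H\rceil^d\le(2/H)^d$ cubes of radius $b$ cover $\Omega$, it suffices to show that each $x\in\Omega_\varepsilon$ is $b$-regular. Write $z=x/n$.

Condition (R1) follows from the last inequality in (6). Condition (R2) follows from $LH^\alpha\le\zeta$, because $m\ge\alpha$ places the Taylor polynomials in $\mathcal P$.

For (R3) with $\alpha\le1$, any orientation works, since $g\ge g(x)-\zeta$ on $B(x,b)$. For $\alpha>1$, choose $o$ with $o_i\partial_iG(z)\ge0$ for all $i$. For $a\le b/\kappa$ and $y\in Q(x,o,a)/n$,

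$$
\nabla G(z)^\top(y-z)\ge\|\nabla G(z)\|_1\,\frac an,\qquad \|y-z\|\le\frac{\kappa a}n\le H .
$$

There are three cases.

- If $\alpha\le2$, then $G(y)\ge G(z)-\zeta$.
- If $\alpha>2$ and $G(z)-h\le c$, then $G(y)-G(z)\ge ca/n-L(\kappa a/n)^2\ge(a/n)(c-L\kappa H)\ge0$.
- If $\alpha>2$ and $G(z)-h>c$, then $LH\le c/2$ gives $G(y)-h\ge(G(z)-h)/2$.

In each case $G(y)\ge h+\varepsilon/4$. ∎

### H. Proof of Corollary 2

Let $\nu<\infty$, and put $k=\lceil\nu\rceil-1$ and $s=\nu-k\in(0,1]$. The Matérn spectral density decays as $\|\omega\|^{-2\nu-d}$. So the increments of the $k$-th derivatives over a small distance $t$ have variance $O(t^{2s}\ln(1/t))$.

By Dudley's entropy bound [21, Sec. 1.3], these derivatives almost surely have modulus of continuity $O(t^s\ln(1/t))$. Distinct points of $\mathcal S/n$ are at least $1/n$ apart. Taylor's theorem therefore shows that $R$ and $G$ are $(\nu,L)$-smooth with $L=O(\ln n)$.

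If $\nu>2$, the field $(G,\nabla G)$ is continuously differentiable, takes values in $\mathbb R^{d+1}$, and has a bounded one-point density. By Bulinskaya's lemma [21, Lem. 11.2.10], such a field on a compact subset of $\mathbb R^d$ almost surely misses any given point. In particular it misses $(h,0)$. Compactness then supplies the constant $c$ of Corollary 1, independently of $n$.

It follows that $1/H=\tilde O(\varepsilon^{-1/\nu})$. Since $\varepsilon\ge n^{-\chi}$ and $\chi<\min(\nu,1)$, condition (6) holds for large $n$, and Corollary 1 applies.

For $\nu=\infty$, the sample paths almost surely extend to entire functions. They are thus $(3,L)$-smooth with $L$ independent of $n$, and $c$ exists as above. Take $H=c/(2\kappa L)$. For large $n$, the proofs of (R1) and (R3) are unchanged.

Cauchy's estimates on complex polydiscs of radius $2$ show that, within distance $H\le1/2$, the Taylor polynomial of degree $m-1$ has error $O(4^{-m})=O(n^{-2})$. This is below $\zeta$ for large $n$, which gives (R2). Hence $\mathcal N_\varepsilon\le(2/H)^d=\tilde O(1)$. ∎

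### I. Proof of Proposition 1

Suppose the algorithm measures at adaptively chosen states $x_1,\dots,x_N$. Given the data, $r(x)$ is Gaussian. Its variance has the standard variational form

$$
v(x)=\sup_{F\in\mathcal H\setminus\{0\}}\frac{F(x/n)^2}{\|F\|_{\mathcal H}^2+\sigma^{-2}\sum_iF(x_i/n)^2}.
$$

Here $\mathcal H$ is the Matérn RKHS, whose norm is equivalent to that of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$.

Fix a smooth bump with values in $[0,1]$, equal to $1$ at the origin and supported in $(-1,1)^d$. Its translates, rescaled to radius $t\le1$, have squared RKHS norm at most $Ct^{-2\nu}$ for some $C\ge1$. Set $t=(8C\varepsilon^2)^{1/(2\nu)}$, which lies in $[1/n,1]$ when $c_0$ is small.

At least $(2t)^{-d}$ such bumps can be centered in $\Omega/n$ with disjoint supports. One support contains at most $N(2t)^d$ measurements. At its center $x/n$,

$$
\frac1{v(x)}\le\frac1{8\varepsilon^2}+\frac{N(2t)^d}{\sigma^2}\le\frac1{4\varepsilon^2},
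$$

again for small $c_0$. Both $x$ and $\hat r(x)$ are determined by the data and the algorithm's randomness. The conditional probability that $|\hat r(x)-r(x)|\le\varepsilon$ is therefore at most $\mathbb P(|\xi|\le1/2)<1/2$, where $\xi$ is standard normal. ∎

### J. Proof of Proposition 2

For the stationary field, draw a uniform residue modulo $4\rho+2$. Set $g=h-1$ on the walls whose first coordinate has this residue, and $g=h+1$ elsewhere. The walls miss the seed with probability $1/2$.

For the Gaussian field, set $g=h+1+10\xi$ on the wall $\{x_1=\rho+1\}$, with $\xi$ standard normal, and $g=h+1$ elsewhere. The seed is always safe, and the wall is unsafe with probability greater than $1/3$.

In both cases, couple the run with the run on flat terrain, using the same noise and internal randomness. The two runs agree until the agent enters a wall. With probability $p$, independently of the walls, the flat run reaches first coordinate $4\rho+2$, and it must enter a wall on the way. ∎
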